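# Safety Filters with Uncertainty Estimation: Exact Input-Gain Conditions and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the safety filter obtained by inserting a first-order uncertainty estimate, with a scalar estimator gain and a constant margin, into a control barrier function quadratic program. Existing guarantees for this filter assume that the program stays feasible and that the uncertainty has a bounded derivative along the closed loop. We use neither assumption. For bounded Lipschitz data, a strictly feasible start and a large gain, we determine the invertible input gains $G$ under which the filter enforces every family of constraints that the actual plant can meet with a larger margin and bounded inputs. Without input limits, the condition is $G+G^T\succ0$. For a compact convex input set with nonempty interior, $G$ must positively rescale the factors of a product decomposition of that set. For an individual family of constraints, we prove that safety is undecidable, even for linear plants and affine barrier functions. This holds for $\|G-I\|\le1+\varepsilon$ without input limits and for $\|G-I\|\le\varepsilon$ with box limits, for every $\varepsilon>0$. The proof also shows that global asymptotic stability of the continuous-time network $\dot y=-y+W\max(y,0)$ is undecidable.

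## I. Introduction

A control barrier function (CBF) turns a safety requirement into a linear constraint on the input, which a quadratic program (QP) can enforce [2]. The constraint depends on a model. Robust CBFs impose it for every possible model error [3], [4], which can be conservative or infeasible.

An alternative is to estimate the error online [5]–[7]. Daş, Wei and Burdick [1] extended this approach to uncertainty that depends on the input. Their Method 1 subtracts the estimate from the control signal, and their Method 2 inserts it into the CBF constraint. Their guarantees, and those of [8], assume a feasible QP and a bound on the time derivative of the uncertainty. When the input gain is uncertain, however, the estimator and the QP form a feedback loop, and both assumptions are statements about that loop.

Feasibility has since been obtained by adding a backup controller [9], and characterized pointwise for a scalar input [10]. Stability margins and multi-constraint dynamics have been analyzed for filters without an estimator [11], [12]. Model-free CBFs for tracking tubes are available when the input matrix is positive definite [13]. These results do not determine when the loop of Method 2 works.

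We give three results on this question, for a scalar estimator gain and a constant margin.

1. **Feasibility and safety (Theorem 1).** Suppose that, for each convex combination of the constraints, the inputs that are best for the nominal model satisfy that combination for the actual plant, with a larger margin than the filter uses. For bounded Lipschitz data, a compact convex input set and a large gain, a strictly feasible start then implies feasibility and safety for all time. The uncertainty need only be measurable in time.
2. **Exact gain conditions (Theorem 2).** We identify exactly the part of the input set that the filter can be relied on to use. This yields the two conditions stated in the abstract.
3. **Undecidability (Theorem 3 and Corollary 1).** Arbitrarily close to these conditions, no algorithm decides whether the filter is safe for a given linear plant with given affine constraints. The dimension is part of the problem instance.

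The hypothesis of Theorem 1 is in the spirit of Blackwell's approachability condition [14] and of extremal aiming [15]. Theorem 3 rests on Hooper's theorem [16], which Blondel, Bournez, Koiran and Tsitsiklis [17] used to prove that stability of saturated linear systems is undecidable in discrete time. We also borrow the affine coding of Turing machines [18], clocked differential equations [19] and reversible erasure [20]. The new steps are an exact simulation by a Lipschitz differential equation with one layer of rectifiers, and a latch that makes every invalid trajectory decay. We are not aware of an earlier undecidability result for global stability of these continuous-time networks.

Sections II and III give the preliminaries and the problem. Section IV analyzes the estimator in closed loop, and Section V proves the main results. Section VI contains examples, and Section VII concludes.

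## II. Preliminaries

*Notation:* $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, and $\mathbf 1$ is the vector of ones. Vector inequalities and the functions
$$a_+=\max(a,0),\qquad \operatorname{cl}(a)=a_+-(a-1)_+,\qquad \operatorname{sat}(a)=\operatorname{cl}(a)-\operatorname{cl}(-a)$$
act componentwise. We write $U[a]$ for the set of maximizers of $a^Tu$ over $U$, and $\Sigma$ for the probability simplex.

A *shallow map* is a finite sum of terms $b\,\ell(z)_+$, where $b$ is a rational vector and $\ell$ is a rational affine function. In particular, $\ell$, $|\ell|$, $\operatorname{cl}(\ell)$ and $\operatorname{sat}(\ell)$ are shallow.

### A. Model Uncertainty

The actual plant is
$$\dot x=\hat f(x)+\hat g(x)u+\Delta(t,x,u),\qquad \Delta=\Delta f(t,x)+\Delta g(t,x)u, \tag{1}$$
where $x\in\mathbb R^n$, the input lies in a nonempty closed convex set $U\subset\mathbb R^m$, and $(\hat f,\hat g)$ is the nominal model. The plant has *input gain* $G$ if $\hat g+\Delta g=\hat gG$.

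The safe set is $\mathcal C=\{x:h_i(x)\ge0,\ i=1,\dots,n_h\}$, with continuously differentiable $h_i$. A possibly unsafe controller $k_d(x)$ is given.

**Assumption 1.** On $\mathcal C$, the $h_i$ are Lipschitz, and $\nabla h_i,\hat f,\hat g,k_d,\Delta f,\Delta g$ are bounded and Lipschitz in $x$, uniformly in $t$. The dependence on $t$ is measurable.

### B. Control Barrier Functions with Uncertainty Estimation

We use the estimator of [1] with gain matrix $\lambda I$, $\lambda>0$:
$$\hat\Delta=\lambda x-\xi,\qquad \dot\xi=\lambda(\hat f+\hat gu+\hat\Delta),\qquad \xi(0)=\lambda x_0 .$$
It satisfies
$$\dot{\hat\Delta}=\lambda(\Delta-\hat\Delta),\qquad \hat\Delta(0)=0. \tag{2}$$

Fix $\alpha>0$, and let $S$ be the vector with entries
$$S_i(x,v,u)=\nabla h_i(x)\big(\hat f(x)+\hat g(x)u+v\big)+\alpha h_i(x).$$
Thus $S_i(x,\Delta,u)=\dot h_i+\alpha h_i$. For a margin $\sigma>0$, the *filter* is
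$$u=\arg\min_{u\in U}\|u-k_d(x)\|^2\quad\text{s.t.}\quad S(x,\hat\Delta,u)\ge\sigma\mathbf 1. \tag{3}$$
This is Method 2 of [1], with $\sigma$ replacing the term computed there from a bound on $\dot\Delta$.

**Definition 1.** The filter is *safe* from $x_0$ if (1)–(3) has a Carathéodory solution, and every maximal solution exists for all $t\ge0$, keeps (3) feasible and stays in $\mathcal C$. The state $x_0$ is a *strictly feasible start* if all $h_i(x_0)>0$ and some $u\in U$ satisfies $S_i(x_0,0,u)>\sigma$ for all $i$.

### C. Immortal Turing Machines

A configuration of a deterministic Turing machine consists of any state and any two-sided infinite tape content, with the head on a marked cell. The machine halts when no instruction applies. It is *immortal* if it runs forever from some configuration, and *mortal* otherwise. Hooper [16] proved that no algorithm decides whether a given machine is immortal.

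## III. Problem Statement and Motivation

**Example 1.** Consider $\dot x=Gu+d(t)$ with $G\in[\frac12,2]$, $|d|\le1$ and $|u|\le3$. Take the nominal model $\dot x=u$, the barriers $h_{1,2}=1\pm x$ and $\alpha=\frac12$. The worst-case constraints
$$Gu-1+\tfrac12(1+x)\ge0,\qquad -Gu-1+\tfrac12(1-x)\ge0$$
add up to $-1\ge0$, so they are never feasible. A controller that knew the uncertainty could apply $u^*=-(d+x/2)/G$ and meet both constraints with margin $\frac12$.

It is not clear that an estimate can replace this knowledge. While the first constraint of (3) is active, $u=\sigma-\hat\Delta-(1+x)/2$. Hence $\dot\Delta$ contains the term $-(G-1)\lambda(\Delta-\hat\Delta)$. A bound on $\dot\Delta$ therefore depends on the gain and on the estimation error that it is supposed to control.

We ask two questions. For which input gains does (3) enforce every family of constraints that the actual plant can meet? For the other gains, can one decide whether a given filter is safe?

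## IV. The Uncertainty Estimator in Closed Loop

In this section, Assumption 1 holds and $U$ is compact. We consider a solution on $[0,T)$ that stays in $\mathcal C$. The constants $\kappa_j$ depend only on $\alpha$, $U$ and the constants in Assumption 1.

Since $U$ is compact, $\|\Delta\|\le\delta_b$ for a constant $\delta_b$. Then $\|\hat\Delta\|\le\delta_b$ by (2), and $\dot x$ is bounded independently of $\lambda$. The first lemma shows that safety does not require the estimate to be accurate.

**Lemma 1.** *For all $i$ and $t\in[0,T)$,*
$$h_i(x(t))\ge\min\{h_i(x_0),\sigma/\alpha\}-\kappa_1/\lambda .$$

*Proof.* Let $b_i=h_i-\nabla h_i\hat\Delta/\lambda$. Substituting $\Delta=\hat\Delta+\dot{\hat\Delta}/\lambda$ into (1) gives, almost everywhere,
$$\dot b_i=S_i(x,\hat\Delta,u)-\alpha h_i-\frac1\lambda\Big(\frac d{dt}\nabla h_i\Big)\hat\Delta\ \ge\ \sigma-\alpha b_i-\frac{\kappa_0}\lambda .$$
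Since $b_i(0)=h_i(x_0)$, we get $b_i\ge\min\{h_i(x_0),(\sigma-\kappa_0/\lambda)/\alpha\}$. Finally, $|h_i-b_i|\le\|\nabla h_i\|\delta_b/\lambda$. ∎

To study feasibility, define
$$\varphi(x,v)=\max_{u\in U}\min_iS_i(x,v,u)=\min_{\mu\in\Sigma}\varphi_\mu(x,v),\qquad \varphi_\mu(x,v)=\max_{u\in U}\mu^TS(x,v,u).$$
The two expressions for $\varphi$ agree by the minimax theorem. The QP is feasible exactly when $\varphi(x,\hat\Delta)\ge\sigma$.

**Definition 2.** Let $a_\mu(x)=\hat g(x)^T\sum_i\mu_i\nabla h_i(x)^T$. The *best-effort condition* holds with margin $\bar\sigma$ if
$$\mu^TS\big(x,\Delta(t,x,u),u\big)\ge\bar\sigma \tag{4}$$
for all $t\ge0$, $x\in\mathcal C$, $\mu\in\Sigma$ and $u\in U[a_\mu(x)]$.

Near a loss of feasibility, the QP is forced to choose an input that is nearly best for some $\mu$. Condition (4) then moves the estimate back toward feasibility.

**Lemma 2.** *There is a constant $\kappa_2$ with the following property. Suppose that (4) holds, $\lambda(\bar\sigma-\sigma)>\kappa_2$, $T<\infty$, and $\varphi(x,\hat\Delta)>\sigma$ on $[0,T)$. Then the limit $(x_T,\hat\Delta_T)$ at $T$ exists and satisfies $\varphi(x_T,\hat\Delta_T)>\sigma$.*

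*Proof.* The functions $x(t)$, $\hat\Delta(t)$ and $\varphi(t)=\varphi(x(t),\hat\Delta(t))$ are Lipschitz, so their limits exist. Suppose that $\varphi(t)\to\sigma$. Then there are times $t_k\to T$ at which (2) holds and $\dot\varphi(t_k)<0$. A subscript $k$ denotes evaluation at $t_k$. Let $\mu_k$ attain the minimum defining $\varphi(t_k)$.

We have $\varphi\le\varphi_{\mu_k}$, with equality at $t_k$. The function $\varphi_{\mu_k}$ is affine in $v$, and it is Lipschitz in $x$ uniformly for $\|v\|\le\delta_b$. Backward difference quotients at $t_k$, together with (2), therefore give
$$0>\dot\varphi(t_k)\ge\lambda\,\mu_k^T\big[S(x_k,\Delta_k,u_k)-S(x_k,\hat\Delta_k,u_k)\big]-\kappa_2, \tag{5}$$
where $\kappa_2$ is this Lipschitz constant times the bound on $\|\dot x\|$.

Because $u_k$ is feasible,
$$\sigma\le\mu_k^TS(x_k,\hat\Delta_k,u_k)\le\varphi_{\mu_k}(x_k,\hat\Delta_k)=\varphi(t_k)\to\sigma. \tag{6}$$
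Pass to a subsequence with $(\mu_k,u_k)\to(\mu,u)$. By (6), $u$ maximizes $\mu^TS(x_T,\hat\Delta_T,\cdot)$, so $u\in U[a_\mu(x_T)]$.

Apply (4) at $(t_k,x_T,\mu,u)$. The uniformity in Assumption 1 gives $\liminf_k\mu_k^TS(x_k,\Delta_k,u_k)\ge\bar\sigma$. Now (5) and (6) yield $\lambda(\bar\sigma-\sigma)\le\kappa_2$, a contradiction. ∎

## V. Main Results

### A. Feasibility and Safety

**Theorem 1.** *Let $U$ be compact and convex, and let Assumption 1 and (4) hold. Let $0<\sigma<\bar\sigma$, and let $x_0$ be a strictly feasible start. Then the filter is safe from $x_0$ whenever*
$$\lambda\,\min\{\sigma,\ \bar\sigma-\sigma,\ h_1(x_0),\dots,h_{n_h}(x_0)\}>\kappa,$$
*where $\kappa$ depends only on $\alpha$, $U$ and the constants in Assumption 1.*

*Proof.* Take $\kappa=\max\{\kappa_1,\alpha\kappa_1,\kappa_2\}$. The set
$$\mathcal O=\{(x,v):h_i(x)>0\text{ for all }i,\ \varphi(x,v)>\sigma\}$$
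is open and contains $(x_0,0)$. On $\mathcal O$, every feasible input is a limit of strictly feasible ones. The feasible set and the unique minimizer of (3) therefore depend continuously on $(x,v)$, so Carathéodory solutions exist locally.

If a solution stays in $\mathcal O$ on a finite interval $[0,T)$, Lemmas 1 and 2 place its limit at $T$ in $\mathcal O$. Hence every maximal solution is global and remains in $\mathcal O$. ∎

**Remark 1.** The cost in (3) was used only to obtain a continuous feasible input. Also, if the state is known to remain in a closed operating region, the bounds and (4) are needed only there.

### B. Exact Conditions on the Input Gain

For a bounded set $V\subset U$, we say that the actual plant *meets the constraints using $V$*, with margin $\bar\sigma$, if
$$\forall t\ge0\quad\forall x\in\mathcal C\quad\exists u^*\in V:\qquad S\big(x,\Delta(t,x,u^*),u^*\big)\ge\bar\sigma\mathbf 1. \tag{7}$$
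The input $u^*$ may depend on the current value of the uncertainty, and the filter does not know it.

**Definition 3.** The filter *recovers $V$ under $G$* if it is safe for all sufficiently large $\lambda$ in every problem with input gain $G$ that satisfies Assumption 1 and (7), for every $\sigma\in(0,\bar\sigma)$ and every strictly feasible start. It *tolerates $G$* if it recovers every bounded $V\subset U$.

For compact $U$, define
$$U_G=\{u^*\in U:\ a^TG(\bar u-u^*)\ge0\ \text{ for all }a\in\mathbb R^m,\ \bar u\in U[a]\}.$$

**Theorem 2.** *Let $G$ be invertible.*

*(a) If $U$ is compact and convex, the filter recovers $V$ under $G$ if and only if $V\subset U_G$.*

*(b) If $U$ also has nonempty interior, the filter tolerates $G$ if and only if $G$ is diagonalizable with positive eigenvalues and $U=U_1+\dots+U_k$, where $U_j$ is a subset of the $j$-th eigenspace of $G$.*

*(c) If $U=\mathbb R^m$, the filter tolerates $G$ if and only if $G+G^T\succ0$.*

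*Proof.* (a) Let $V\subset U_G$, take $u^*$ from (7), and let $u\in U[a_\mu]$. Then
$$\mu^TS\big(x,\Delta(t,x,u),u\big)\ge\bar\sigma+a_\mu^TG(u-u^*)\ge\bar\sigma. \tag{8}$$
So Theorem 1 applies.

Conversely, let $u^*\in V\setminus U_G$. Choose $a$ and $\bar u\in U[a]$ with $2\bar\sigma:=a^TG(u^*-\bar u)>0$. Consider the scalar problem with $h=x$, $k_d=\bar u$ and
$$\text{nominal: }\ \dot x=a^T(u-\bar u)+\bar\sigma,\qquad\text{actual: }\ \dot x=a^TG(u-\bar u)-\bar\sigma .$$
Condition (7) holds, and every $x_0>0$ is a strictly feasible start. The input $\bar u$ maximizes the constraint and minimizes the cost, so (3) returns $\bar u$ whenever it is feasible. Thus $\dot x=-\bar\sigma$ as long as the filter is defined, and no gain makes it safe.

(b) By (a), tolerance is equivalent to $U_G=U$, that is, to
$$U[a]\subset U[G^Ta]\quad\text{for all }a. \tag{9}$$
Suppose $U$ has the stated form, and let $g_j>0$ be the eigenvalues. Then $a^Tu=\sum_ja^Tu_j$ and $a^TGu=\sum_jg_ja^Tu_j$ are maximized term by term, which gives (9).

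Conversely, assume (9). A closed convex set with nonempty interior is the intersection of its supporting half-spaces at the points where the supporting hyperplane is unique [21, Thm. 18.8]. Let $a$ be an outward normal at such a point. By (9), $G^Ta\ne0$ is also an outward normal there, so it is a positive multiple of $a$.

These normals span $\mathbb R^m$ because $U$ is bounded. Hence $G$ is diagonalizable with positive eigenvalues. A normal with eigenvalue $g_j$ annihilates the other eigenspaces of $G$. Each defining inequality of $U$ therefore involves only one component $u_j$, which gives the decomposition.

(c) Suppose $a^TGa\ge g_0\|a\|^2$ with $g_0>0$. Use $u-k_d(x)$ as the new input. This preserves Assumption 1, so we may take $k_d=0$, with another bounded set $V$.

Let $U'$ be a ball about the origin that contains a strictly feasible input at $x_0$ and has radius $R\ge\|G\|\sup_{V}\|u^*\|/g_0$. For $a\ne0$ we have $U'[a]=\{Ra/\|a\|\}$, and
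$$a^TG\big(Ra/\|a\|-u^*\big)\ge\|a\|\big(g_0R-\|G\|\|u^*\|\big)\ge0 .$$
Thus (8) holds with $U'$ in place of $U$. On the corresponding set $\mathcal O$, the minimum-norm feasible input lies in $U'$, so the two filters coincide. By the proof of Theorem 1, solutions never leave $\mathcal O$.

Conversely, let $a\ne0$ satisfy $a^TGa\le0$. Take $h=x$, $k_d=0$, the nominal model $\dot x=a^Tu+1$ and the actual plant $\dot x=a^TGu-1$. Since $G^Ta\ne0$, some fixed $u^*$ satisfies (7) with $\bar\sigma=1$. The filter always returns a nonnegative multiple of $a$, so $\dot x\le-1$ for every gain. ∎

**Remark 2.** For a box, the tolerated gains are exactly the positive diagonal matrices. For a Euclidean ball, they are the positive multiples of $I$. Since (8) is pointwise, sufficiency in (a) also holds for a varying gain $G(t,x)$, provided $u^*\in U_{G(t,x)}$ in (7).

### C. Undecidability

A gain that is not tolerated may still be harmless for particular constraints. To study this, consider
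$$\dot x=\mathbf 1-x+Gu+d(t),\qquad x(0)=\mathbf 1,\qquad x,u\in\mathbb R^m. \tag{10}$$
The nominal model is $\dot x=\mathbf 1-x+u$. We take $h_i=x_i$, $\alpha=1$, $k_d=0$, $U=\mathbb R^m$ and $\sigma\in(0,1]$.

Put $W=I-G$, $y=(\sigma-1)\mathbf 1-\hat\Delta$ and $\omega=(\sigma-1)\mathbf 1-d$. The QP is always feasible, with solution $u=y_+$. The closed loop is
$$\dot y=\lambda(-y+Wy_++\omega),\qquad y(0)=(\sigma-1)\mathbf 1, \tag{11}$$
$$\dot x=-x+\sigma\mathbf 1+(-y)_+-\dot y/\lambda. \tag{12}$$
For $b=x+y/\lambda$, equation (12) gives $\dot b\ge-b+\sigma\mathbf 1+y/\lambda$. Therefore
$$x_i(t)\ge\sigma-\frac2\lambda\sup_{t'\le t}\|y(t')\|_\infty . \tag{13}$$

We distinguish two mutually exclusive behaviors.

- **(S)** There is a constant $\kappa$ such that, for all $\sigma\in(0,1]$ and $\lambda\ge\kappa/\sigma$, the filter is safe for every measurable $d$ with $\|d(t)\|_\infty\le2$.
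- **(F)** For all $\sigma\in(0,1]$, $\lambda>0$ and $\delta_L>0$, some $\delta_L$-Lipschitz $d$ with $\|d(t)\|_\infty\le2$ gives $x_1(t)\to-\infty$.

If $G+G^T\succ0$, and in particular if $\|G-I\|<1$, then (S) holds. Indeed,
$$\tfrac d{dt}\tfrac12\|y_+\|^2=\lambda(-y_+^TGy_++y_+^T\omega),$$
a standard computation for such networks (cf. [22]). It bounds $y_+$, and then $y$, independently of $\lambda$, so (13) applies.

We will show that (S) and (F) cannot be told apart just beyond this range. The construction takes three lemmas.

#### 1) A coding of Turing machines

Fix a machine $\mathcal M$. By adding states and symbols that have no instructions, assume that the state set and the alphabet both equal $\{0,1\}^K$. An infinite run never scans an added symbol, so immortality is unaffected.

Let $\theta=1/(60K)$ and $\pi_a(s)=(1-\theta)a+\theta s$ for $s\in\mathbb R^K$. Code the infinite word $a_0a_1\dots$ by $(1-\theta)\sum_i\theta^ia_i$. On codes, $\pi_a$ prepends the letter $a$.

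A configuration is coded by $\mathsf x=(\mathsf x_1,\mathsf x_2,\mathsf x_3)\in[0,1]^{3K}$. Here $\mathsf x_1$ is the state, $\mathsf x_2$ codes the cells to the left of the head, read leftward, and $\mathsf x_3$ codes the remaining cells, read rightward. The *label* $j=(j_1,j_2,j_3)$ consists of the state and the first letters of the two words.

Let $J$ be the set of labels for which an instruction applies. If that instruction enters state $a$ and writes $b$, it acts on codes by the invertible affine map
$$T_j\mathsf x=\begin{cases}(\mathsf x_1-j_1+a,\ \pi_b\mathsf x_2,\ \pi_{j_3}^{-1}\mathsf x_3)&\text{for a right move},\\[2pt](\mathsf x_1-j_1+a,\ \pi_{j_2}^{-1}\mathsf x_2,\ \pi_{j_2}\pi_b\pi_{j_3}^{-1}\mathsf x_3)&\text{for a left move}.\end{cases}$$

Since $j$ is a vertex of the unit cube, $20\|\mathsf x-j\|_1$ agrees on the cube with an affine function $\delta_j(\mathsf x)$. A code with label $j$ satisfies $\delta_j\le1$. On the cube, $\delta_j+\delta_{j'}\ge20$ whenever $j\ne j'$.

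We append a history $\mathsf h$, updated by $H_j\mathsf h=(1-\theta)j+\theta\mathsf h$, and a scalar flag $\mathsf f$. Write $p=(\mathsf x,\mathsf h,\mathsf f)$ and $P=[0,1]^{6K}\times\{1\}$.

A *gate* is a function of a scalar $\beta$ and a vector $a$ such that
$$\gamma(\beta,a)=a\ \text{ for }\beta\ge1,\qquad \gamma(\beta,a)=0\ \text{ for }\beta\le-1 .$$
Its other values are arbitrary, and it need only be defined for the arguments used below. For $p\in P$, set
$$\Phi(p)=\sum_{j\in J}\Big[\gamma\big(4-\delta_j(\mathsf x),(T_j\mathsf x,H_j\mathsf h,0)\big)+\gamma\big(2-\delta_j(\mathsf x),(0,0,1)\big)\Big],$$
$$\Psi(p)=\sum_{j\in J}\gamma\big(4-\delta_j(\mathsf h),(T_j^{-1}\mathsf x,H_j^{-1}\mathsf h,1)\big).$$

**Lemma 3.** *For any gate, the following hold.*

*(a) If $\mathcal M$ is immortal, there is a sequence $p_0,p_1,\dots\in P$ with $p_{k+1}=\Phi(p_k)$ and $\Psi(p_{k+1})=p_k$. Every gate in these evaluations has $|\beta|\ge1$.*

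*(b) If an infinite sequence in $P$ satisfies $p_{k+1}=\Phi(p_k)$, then $\mathcal M$ is immortal.*

*Proof.* (a) Take the codes of an infinite run, starting with history $0$. At a configuration with label $j$, we have $\delta_j(\mathsf x)\le1$ and $\delta_{j'}(\mathsf x)\ge19$ for $j'\ne j$. Hence $\Phi(p)=(T_j\mathsf x,H_j\mathsf h,1)\in P$. Also $\delta_j(H_j\mathsf h)\le20\theta\cdot3K=1$. So $\Psi$ selects the same label and returns $p$.

(b) The flag of $p_{k+1}$ is nonzero, so the component $\mathsf x$ of $p_k$ satisfies $\delta_j(\mathsf x)<3$ for some $j\in J$. All other $\delta_{j'}(\mathsf x)$ exceed $17$. The next value of $\mathsf x$ is therefore exactly $T_j\mathsf x$.

We decode an arbitrary $s\in\mathbb R^K$ as follows. Let $a$ be its rounding to $\{0,1\}^K$, with ties rounded up, and define the word $\mathrm w(s)=a\,\mathrm w(\pi_a^{-1}s)$ recursively. Then $\mathrm w(\pi_bs)=b\,\mathrm w(s)$ whenever $\pi_bs$ rounds to $b$. Decode $\mathsf x$ by rounding $\mathsf x_1$ and applying $\mathrm w$ to $\mathsf x_2$ and $\mathsf x_3$.

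Since $\|\mathsf x-j\|_1<3/20$, the decoded configuration has label $j$. Moreover, the four vectors
$$\mathsf x_1-j_1+a,\qquad \pi_b\mathsf x_2,\qquad \pi_b\pi_{j_3}^{-1}\mathsf x_3=\mathsf x_3+(1-\theta)(b-j_3),\qquad \pi_{j_2}\pi_b\pi_{j_3}^{-1}\mathsf x_3$$
are within $1/5$, in the maximum norm, of $a$, $b$, $b$ and $j_2$ respectively, where $a$ and $b$ come from the instruction for $j$. Thus $T_j\mathsf x$ decodes to the successor configuration. The decoded sequence is an infinite run. ∎

#### 2) Exact simulation in continuous time

A shallow map cannot multiply a signal by a clock. Instead, we let the signal set the width of a pulse. The area of the pulse is exactly affine in the signal, provided the clock has linear ramps.

**Lemma 4.** *From $\mathcal M$ one can compute a shallow map $F$ and a compact rational polytope $Z$ such that $\dot z=F(z)$ has a solution staying in $Z$ for all $t\ge0$ if and only if $\mathcal M$ is immortal.*

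*Proof.* *The clock.* Consider
$$\dot c_1=-\operatorname{sat}(c_2),\qquad \dot c_2=\operatorname{sat}(c_1),\qquad c_3:=-c_1,\qquad c_4:=-c_2 . \tag{14}$$
Let $\psi(a)=|a|$ for $|a|\ge1$, and $\psi(a)=(1+a^2)/2$ otherwise. Since $\psi'=\operatorname{sat}$, the level $\psi(c_1)+\psi(c_2)$ is conserved.

A level $R\ge2$ is a single orbit of period $4R$. Up to a time shift, it is given by $c_i(t)=\tau(t-(i-1)R)$, where
$$\tau(t)=R-\psi(t)\ \text{ for }|t|\le R,\qquad \tau(t+2R)=-\tau(t).$$
To verify (14), note that $\operatorname{sat}\tau(t-R)=\operatorname{sat}(t)$ for $|t|\le R$.

Each of $c_1,c_2$ crosses $[-1,1]$ twice per period at unit speed, and $\int_{-1}^1(\psi(a)-|a|)\,da=1/3$. The mean of $|c_1|+|c_2|$ over a period is therefore
$$R-\frac1{3R}, \tag{15}$$
which is strictly increasing in $R$.

*The gates.* Choose an integer $A\ge3$ that bounds, on $[-2,2]^{6K+1}$, the absolute value of every component of every affine gate argument in $\Phi$ and $\Psi$. Fix $M=A+2$ and $R=4A(A+3)$. Define, componentwise in $a$,
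$$\Gamma_i(\beta,a)=\tfrac12\big[\operatorname{cl}(c_i-R+M\beta+a)-\operatorname{cl}(c_i-R+M\beta)\big].$$

Suppose the clock has level $R$, and $|\beta|,\|a\|_\infty\le A$. Then $M|\beta|+\|a\|_\infty\le R/4$. Hence $\Gamma_i$ vanishes outside *window $i$*, which consists of the times within $R/4$ of a peak of $c_i$. The four windows are disjoint and occur in cyclic order.

Direct integration gives
$$\int_{\mathbb R}\operatorname{cl}(s-\psi(t))\,dt=\begin{cases}0,&s\le\frac12,\\2s-1,&s\ge2.\end{cases}$$
So, for constant arguments, the integral of $\Gamma_i(\beta,a)$ over one window is a gate $\gamma(\beta,a)$. We use this gate in Lemma 3. If $\beta\le-1$, the integrand vanishes. If $\beta\ge1$, each component has constant sign, so its partial integrals lie between $0$ and the corresponding component of $a$.

*The system.* Let $\Phi^{(i)}$ and $\Psi^{(i)}$ denote $\Phi$ and $\Psi$ with $\gamma$ replaced by $\Gamma_i$. For $z=(c_1,c_2,e,p,q)$, define the shallow map $F$ by (14) and
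$$\dot q=\Phi^{(1)}(p)-\Gamma_3(1,p),\qquad \dot p=\Gamma_2(1,q)-\Psi^{(2)}(q),\qquad \dot e=|c_1|+|c_2|-R+\frac1{3R}.$$
Describe the box $P\times\{0\}$ by its coordinate inequalities $\ell(p,q)\le0$. Let $Z$ be given by
$$|c_1|,|c_2|\le R,\qquad |e|\le1,\qquad \|p\|_\infty,\|q\|_\infty\le2,$$
$$\ell(p,q)\le R-\tfrac12-c_4\quad\text{for each }\ell. \tag{16}$$

*An immortal machine gives a solution in $Z$.* Take the sequence of Lemma 3(a). Start at a peak of $c_4$ on level $R$, with $e=0$ and $(p,q)=(p_0,0)$. In each of windows 1–3, one register moves while the register that it reads is constant. The successive values of $(p,q)$ are
$$(p_k,0)\to(p_k,p_{k+1})\to(p_{k+1},p_{k+1})\to(p_{k+1},0).$$
The bound on partial integrals keeps both registers in $[-1,2]^{6K+1}$. The computation of (15) gives $|e|\le1/3$.

In window 4, we have $\ell\le0$ and $c_4\le R-\frac12$, so (16) holds. Outside that window, the right side of (16) is at least $R/4-\frac12\ge3$, while $\ell\le3$. Thus the solution stays in $Z$.

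*A solution in $Z$ gives an immortal machine.* On a clock level below $2$ we have $|c_1|+|c_2|<2$, so $e$ would be unbounded. By (15), boundedness of $e$ then forces the level to equal $R$. The gates therefore act only in their windows.

At each peak of $c_4$, (16) gives $p\in P$ and $q=0$. Let $p_k$ be the value of $p$ at the $k$-th peak. Window 1 sets $q=\Phi(p_k)$. Window 2 moves $p$ to $p_{k+1}$. Window 3 sets $q=\Phi(p_k)-p_{k+1}$, and this must vanish at the next peak. Lemma 3(b) now applies. ∎

#### 3) A latch

We next build a homogeneous system in which a valid computation grows exponentially, while an error starts a permanent decay.

Translate $z$ so that $Z$ lies in the nonnegative orthant. Since $Z$ is bounded, $\ell_+=N\operatorname{cl}(\ell/N)$ on $Z$ for large $N$. We can therefore compute rational data with
$$F(z)+2z=\sum_ib_i\operatorname{cl}(\ell_i(z))\ \text{ on }Z,\qquad Z=\{z:\ell_j'(z)\le0\text{ for all }j\}.$$
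The function $D=\sum_j\operatorname{cl}(\ell_j')$ is nonnegative and vanishes exactly on $Z$.

Let $\eta=(r,s,w)$, where $r,s$ are scalars and $w$ has the dimension of $z$. For $\ell(z)=l^Tz+l_0$, put $\bar\ell=l^Tw+l_0r$. Define $\langle a\rangle=a_+-(a-r)_+$. This quantity lies between $0$ and $r$, and it equals $r\operatorname{cl}(a/r)$ when $r>0$. Define rational matrices $B,C$ by
$$B(C\eta)_+=\Big(2r_+-2\langle s\rangle,\ \ 2\langle s\rangle+\sum_j\langle\bar\ell_j'\rangle,\ \ \sum_ib_i\langle\bar\ell_i\rangle\Big).$$

Removing all rectifiers turns each bracket into $r$. Hence $BC\eta$ depends only on $r$, and its first component is $2r-2r=0$. It follows that
$$(BC)^2=0. \tag{17}$$

**Lemma 5.** *For any $\nu\ge0$, consider*
$$\dot\eta=-\eta+\nu(-\eta)_++B(C\eta)_+ . \tag{18}$$
*If $\mathcal M$ is immortal, (18) has a solution with $r(t)=e^t$. If $\mathcal M$ is mortal, (18) is globally exponentially stable, and it is input-to-state stable (ISS) with a linear gain under additive inputs.*

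*Proof.* If $z(t)\in Z$ solves $\dot z=F(z)$, substitution shows that $\eta=e^t(1,0,z(t))$ solves (18). With Lemma 4, this proves the first claim.

Let $\mathcal M$ be mortal. Every component satisfies $\frac d{dt}|\eta_i|\le-|\eta_i|+\kappa|r|$ for some $\kappa$. To show that $\eta\to0$, it therefore suffices to show that $r\to0$. Since $|\dot r|\le(5+\nu)|r|$, the sign of $r$ is constant. If $r<0$, then $\dot r\ge|r|$, and so $r\to0$.

If $r>0$, put $\zeta=s/r$ and $z=w/r$. Then
$$\frac{\dot r}r=1-2\operatorname{cl}(\zeta),\qquad \dot\zeta=D(z)+\begin{cases}(2+\nu)|\zeta|,&\zeta\le0,\\2\zeta^2,&0\le\zeta\le1,\\2,&\zeta\ge1.\end{cases}$$
If $\zeta$ is ever positive, it eventually exceeds $1$. From then on, $\dot r=-r$.

Suppose instead that $\zeta\le0$ forever. Then $\int_0^\infty D(z)\,dt\le|\zeta(0)|$, and
$$\dot z=-2z+\nu(-z)_++\sum_ib_i\operatorname{cl}(\ell_i(z)).$$
This autonomous Lipschitz system has bounded solutions and agrees with $\dot z=F(z)$ on $Z$. Barbalat's lemma gives $D(z(t))\to0$. The limit set of $z$ is thus a nonempty invariant subset of $Z$, which contradicts Lemma 4. Hence all solutions of (18) tend to zero.

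Each solution from the unit sphere has norm below $\frac12$ at some positive time. By continuity and compactness, finitely many such times suffice. Positive homogeneity and iteration then give global exponential stability.

Finally, choose $T$ so that every solution halves its norm in time $T$. Let $L$ be a Lipschitz constant of (18). Under an additive input bounded by $\bar d$, Gronwall's inequality gives
$$\|\eta(t+T)\|\le\tfrac12\|\eta(t)\|+Te^{LT}\bar d .$$
Iterating, and using Gronwall's inequality between these times, proves the ISS claim. ∎

**Theorem 3.** *Given a Turing machine $\mathcal M$ and a rational $\varepsilon>0$, one can compute a rational matrix $G$, with positive real eigenvalues and $\|G-I\|\le1+\varepsilon$, such that the filter for (10) satisfies (S) if $\mathcal M$ is mortal and (F) if $\mathcal M$ is immortal.*

*Proof.* For a rational $\rho\in(0,1)$, set
$$\tilde C=\begin{bmatrix}I\\\rho C\end{bmatrix},\qquad \tilde B=\begin{bmatrix}(1-\rho^2)I&\rho B\end{bmatrix},\qquad W=\tilde C\tilde B,\qquad G=I-W.$$
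We have $\|W\|^2\le(1+\rho^2\|C\|^2)(1+\rho^2\|B\|^2)$, so we can compute $\rho$ with $\|W\|\le1+\varepsilon$. By (17), the only eigenvalue of $\tilde B\tilde C=(1-\rho^2)I+\rho^2BC$ is $1-\rho^2$. The eigenvalues of $G$ therefore belong to $\{\rho^2,1\}$.

With $\nu=\rho^{-2}-1$, we have
$$-\eta+\tilde B(\tilde C\eta)_+=\rho^2\big[-\eta+\nu(-\eta)_++B(C\eta)_+\big]. \tag{19}$$

*Mortal case.* Given a solution of (11), define $\eta$ by $\dot\eta=\lambda(-\eta+\tilde By_+)$ and $\eta(0)=0$. Then $\tilde y=y-\tilde C\eta$ satisfies $\dot{\tilde y}=\lambda(\omega-\tilde y)$.

By (19), in the time variable $\lambda\rho^2t$, the state $\eta$ solves (18) with an additive input of norm at most $\rho^{-2}\|\tilde B\|\|\tilde y\|$. Lemma 5 gives a constant $\bar\kappa$, independent of $\lambda$, such that
$$\sup_t\|y(t)\|_\infty\le\bar\kappa\max\Big\{\|y(0)\|_\infty,\ \sup_t\|\omega(t)\|_\infty\Big\}. \tag{20}$$
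The maximum is at most $3$. So (13) proves (S) with $\kappa=6\bar\kappa$.

*Immortal case.* Fix $\sigma$ and $\lambda$. Let $\eta^*$ be the growing solution in Lemma 5. By (19), $y^*(t)=\tilde C\eta^*(\lambda\rho^2t)$ solves the differential equation in (11) with $\omega=0$. Its first component is $e^{\lambda\rho^2t}$. The function $e^{-\lambda t}y(0)$ solves the same equation, because $y(0)\le0$.

We join these two solutions. Take a smooth $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Put
$$Y(t)=(1-\chi(t))e^{-\lambda t}y(0)+\chi(t)y^*(t),\qquad \omega_0=\dot Y/\lambda+Y-WY_+ .$$
The residual $\omega_0$ is Lipschitz and is supported in $[0,1]$. By homogeneity, for any $T>0$, the function $y(t)=e^{-\lambda T}Y(t-T)$ is the solution of (11) for
$$d(t)=(\sigma-1)\mathbf 1-e^{-\lambda T}\omega_0(t-T). \tag{21}$$

For large $T$, this disturbance meets the amplitude and rate bounds in (F). For $t\ge T+1$, equation (12) reads $\dot x_1=-x_1+\sigma-\rho^2y_1$. Since $y_1\to+\infty$, we obtain $x_1\to-\infty$. ∎

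**Corollary 1.** *For each rational $\varepsilon>0$, the following problems with rational data are undecidable.*

*(a) Given $G$ with positive real eigenvalues and $\|G-I\|\le1+\varepsilon$, does some gain make the filter for (10), with $\sigma=\frac12$, safe for all $\|d(t)\|_\infty\le2$? The same holds if $d$ must also obey a fixed positive rate bound.*

*(b) Given a linear plant with a constant drift term, affine barrier functions, a box $U$ and an input gain within $\varepsilon$ of $I$, is the filter with a given gain and margin safe from a given state for all sufficiently small additive disturbances?*

*(c) Given $W$ with $\|W\|\le1+\varepsilon$, is $\dot y=-y+Wy_+$ globally asymptotically stable?*

*Proof.* Part (a) follows from Theorem 3 and Hooper's theorem.

For (c), an immortal machine gives the unbounded solution $y^*$. For a mortal machine, (20) holds for any $y(0)$ and gives stability. With $\omega=0$ we have $\tilde y\to0$, so ISS gives $\eta\to0$ and hence $y\to0$.

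For (b), take $W$ from Theorem 3 with $\|W\|\le2$, and let $\varepsilon'=\varepsilon/2$. Consider
$$\dot x'=\mathbf 1-x'+u'+d',\qquad \dot x''=-x''+u''-\varepsilon'Wu'+d'',$$
with $x'(0)=\mathbf 1$ and $x''(0)=0$. The nominal model omits $W$, $d'$ and $d''$, so the input gain is within $\varepsilon$ of $I$. Take
$$U=[-1,1]^m\times[-1,0]^m,\qquad h=x'+x''/\varepsilon',\qquad k_d=0,\qquad \alpha=\sigma=1.$$

Put $y=-\hat\Delta'-\hat\Delta''/\varepsilon'$ and $d=d'+d''/\varepsilon'$. The constraint in (3) is $u'+u''/\varepsilon'\ge y$. It is feasible exactly when $y\le\mathbf 1$, and the minimizer is then $u'=y_+$, $u''=0$. While the QP is feasible, $(y,h)$ therefore obeys (11)–(12) with $y(0)=0$.

If $\mathcal M$ is mortal, (20) and (13) give feasibility and safety for all sufficiently small disturbances. If $\mathcal M$ is immortal, (21) gives arbitrarily small disturbances that drive $y_1$ above $1$. Both statements hold for every $\lambda>0$. ∎

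**Corollary 2.** *No algorithm returns, for every rational $G$, a positive rational gain that makes the filter for (10), with $\sigma=\frac12$, safe for all measurable $\|d(t)\|_\infty\le2$ whenever such a gain exists.*

*Proof.* Apply such an algorithm to the matrix of Theorem 3. The returned gain is unsafe exactly when $\mathcal M$ is immortal. A violation persists when $d$ is approximated by a rational step function, and it can be verified by numerical integration of the Lipschitz system (11)–(12). A search would therefore confirm immortality whenever it holds.

Mortality can also be confirmed. By compactness of the configuration space, a mortal machine halts from all configurations within some common number of steps, and each candidate number can be checked. Running both searches contradicts Hooper's theorem. ∎

### D. Discussion

Theorem 2 concerns all constraint families at once, and its conditions are algebraic. Theorem 3 concerns a single family. For (10), the transition is sharp: (S) always holds if $\|G-I\|<1$, and it is undecidable under any bound larger than one.

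With box limits, positive diagonal gain errors of any size are tolerated, while arbitrarily small cross-coupling allows undecidable instances. In those instances, half of the actuators rest at a limit, and the barrier functions weight their states heavily.

The construction also separates the two methods of [1]. On (10), Method 1 with the same constant margin applies $u=-\hat\Delta$. This gives
$$\dot{\hat\Delta}=\lambda(d-G\hat\Delta),\qquad \dot x=\mathbf 1-x+\dot{\hat\Delta}/\lambda .$$
The matrices in Theorem 3 have positive eigenvalues, so $\hat\Delta$ is bounded uniformly in $\lambda$. By the argument for (13), Method 1 is safe at high gain on every one of these instances. The undecidability comes from placing the estimate inside the QP.

## VI. Examples

### A. Scalar Input and Adaptive Cruise Control

For an interval $U$ and a scalar $G>0$, we have $U_G=U$. In Example 1, the filter is therefore safe at high gain for every $\sigma\in(0,\frac12)$, every $|x_0|<1$ and every admissible measurable disturbance. This holds although the worst-case QP is infeasible everywhere.

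In the cruise control problem of [1], the barrier is $h=D-\tau_dv_f$ and the input gain is the ratio $\hat M/M$ of the nominal mass to the actual mass. Here $D$ is the gap, $\tau_d$ is the time headway, $v_l,v_f$ are the two speeds and $F_r$ is the drag. For $|u|\le u_{\max}$, condition (7) on a bounded operating range becomes
$$v_l-v_f+\frac{\tau_d}{M}\big(F_r(v_f)+u_{\max}\big)+\alpha h\ge\bar\sigma .$$
This says that full braking of the actual car meets the constraint. Within that range, Theorem 1 requires no further restriction on the mass error.

### B. Multirotor Actuator Errors

A loss of effectiveness in each input channel, as considered in [1], corresponds to $G=\operatorname{diag}(1+\delta_{u_i})$ with $\delta_{u_i}\in(-1,0]$. With separate limits on the channels, Theorem 2(b) shows that every such gain is tolerated, for any number of constraints.

Now let the input be a thrust vector in the unit ball, and let $\|G-I\|\le\delta<1$. For a unit vector $a$, the angle between $a$ and $G^Ta$ is at most $\arcsin\delta$. Hence $a^TGa\ge\sqrt{1-\delta^2}\,\|G^Ta\|$, and $U_G$ contains the ball of radius $\sqrt{1-\delta^2}$. For a planar rotation by an angle $\phi$ with $|\phi|<\pi/2$, the set $U_G$ is exactly the disc of radius $\cos\phi$.

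## VII. Conclusions and Future Work

For a scalar estimator gain and a constant margin, we gave conditions under which the estimator-based CBF-QP stays feasible and safe without a bound on the derivative of the uncertainty. We characterized the invertible input gains that it tolerates, for unconstrained inputs and for compact convex input sets with nonempty interior. Arbitrarily close to these gains, the safety of an individual filter is undecidable.

The undecidable instances have unbounded dimension, and their active sets are not all stable. We do not know whether undecidability persists in a fixed dimension, or when every active set gives a stable linear loop. Unequal estimator gains and measurement noise also remain to be treated.
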